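\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}

\begin{document}
\allowdisplaybreaks
\title{A Dimension-Reducing Algorithm with the Minimax Rate for Stochastic Inverse Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We study stochastic inverse variational inequalities in $\R^n$ whose map is co-coercive, or only monotone and Lipschitz continuous, and is sampled with variance at most $\nu^2$. We show that, for large $N$, the best expected squared gap that can be guaranteed with $N$ samples is $n\nu^2\log N/N$, up to absolute constants. The upper bound is attained by a proximal method that backtracks after errors and removes flat directions one at a time. It improves on the best known rate, $\nu^2\log^2N/N$, in every fixed dimension. The matching lower bound strengthens the known one by the factor $n$.

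\section{INTRODUCTION}
Inverse variational inequalities model a regulator who chooses a control, such as a vector of tolls or taxes, so that the response of a system lies in a prescribed set \cite{he99,he10}. The response is often observed with noise. Given a nonempty closed convex set $X\subseteq\R^n$ and a map $F(x)\triangleq\E[G(x,\xi)]$, the Stochastic Inverse Variational Inequality (SIVI) problem asks for $x^*\in\R^n$ with
\begin{align}\label{sivi}
F(x^*)\in X,\qquad \langle y-F(x^*),x^*\rangle\ge0\quad\forall y\in X.
\end{align}
For each $\eta>0$, its solutions are the zeros of the gap function $H(x,\eta)\triangleq\frac1\eta(F(x)-\bP_X[F(x)-\eta x])$. We ask how small $\E\|H\|^2$ can be made with $N$ samples of variance $\nu^2$.

For co-coercive $F$, Alizadeh, Parra Polanco and Jalilzadeh \cite[Theorem 2]{apj} proved the rate $\mathcal O(1/T)$ for the best of $T$ iterations with growing batches. In terms of samples this is $\mathcal O(N^{-1/(3+2\delta)})$, for any $\delta>0$. The rate $\mathcal O(N^{-1/(4+2\delta)})$ was later obtained for monotone Lipschitz maps \cite{saj}. Faster rates follow from work on monotone inclusions, of which \eqref{sivi} is a special case. Recursive regularization \cite{az} and related schemes give $1/N$ up to logarithms \cite{cl,ala,jlz}; in particular, Lee and Kim \cite{lk} obtain $\nu^2\log^3N/N$ for monotone Lipschitz inclusions. The best bound we know of is that of Yang et al.\ \cite{yang} for nonexpansive maps, which gives $\nu^2\log^2N/N$ for co-coercive SIVIs through Proposition \ref{prop:red} below. Other recent improvements require regularity of the individual samples, which we do not assume (see \cite{yl} and \cite[Theorem 4.1]{lk}). The lower bound of Foster et al.\ \cite{foster} is $\nu^2\log N/N$. None of these bounds involves the dimension.

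In this paper we close this gap in every dimension $n\ge2$ and determine the dependence on $n$. The minimax rate is
\[
\Theta\big(n\nu^2\log N/N\big)\qquad(N\to\infty),
\]
with absolute constants, for both co-coercive and monotone Lipschitz maps. The method does not need $F$ to be a gradient. For co-coercive maps its rate in the number $T$ of projections onto $X$ is $\mathcal O(1/T^2)$. Both the upper and the lower bound are proved in nonasymptotic form.

Section \ref{sec:pre} contains the assumptions and basic lemmas. Section \ref{sec:method} presents the Dimension-Reducing Inverse Proximal (DR-IP) method. We analyze it in Section \ref{sec:rate} and give the lower bound in Section \ref{sec:lower}. The lemmas are proved in the appendix.

\section{PRELIMINARIES}\label{sec:pre}
We begin with the notation and the standing assumptions.

{\bf Notations.} The norm $\|\cdot\|$ is Euclidean, $\bP_X$ is the projection onto $X$, and $\log$ has base $2$. The letters $c,C$ and the symbol $\mathcal O$ in our proofs refer to positive absolute constants, which may change from line to line.

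\begin{assumption}\label{as:map}
The map $F:\R^n\to\R^n$ is monotone and $L$-Lipschitz. We are given $x_0$ and $D>0$ such that some solution $x^*$ satisfies $\|x_0-x^*\|+\|F(x^*)\|/L\le D$.
\end{assumption}
We speak of the \emph{co-coercive case} if, in addition, $\langle F(x)-F(y),x-y\rangle\ge\frac1L\|F(x)-F(y)\|^2$ for all $x,y$. This is the setting of \cite{apj}, with modulus $\mu=1/L$. We state these conditions on $\R^n$ because iterates and solutions need not belong to $X$.

\begin{assumption}\label{as:noise}
A sample at $x$ is $G(x,\xi)$ with a fresh independent copy of $\xi$. For all $x$, $\E[G(x,\xi)]=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\nu^2$.
\end{assumption}

\begin{lemma}[\cite{bc}]\label{lem:std}
(a) The maps $\bP_X$ and $\mathrm{Id}-\bP_X$ are nonexpansive. (b) $v=\bP_X[u]$ if and only if $v\in X$ and $\langle u-v,y-v\rangle\le0$ for all $y\in X$. (c) An $L$-Lipschitz gradient of a convex function on $\R^n$ is co-coercive with modulus $1/L$.
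\end{lemma}

Let $A:\R^n\to\R^n$ be monotone and $L_A$-Lipschitz. A \emph{state} is a triple $s=(V,x,r)$ consisting of a linear subspace $V$, a center $x\in\R^n$ and a scale $r>0$. Its \emph{residual} $g(s)$ is the solution $g\in V$ of
\begin{align}\label{eq:g}
g=\bP_VA(x-rg).
\end{align}
It exists and is unique because $g\mapsto g-\bP_VA(x-rg)$ is continuous and $1$-strongly monotone on $V$. The point $x-rg$ is a proximal step \cite{rock} within $x+V$. When $V$ is clear we write $g_r(x)$.

\begin{lemma}\label{lem:res}
Fix $V$, and let $x'\in x+V$ and $r,r'>0$. Then:

(a) $\langle g_r(x')-g_r(x),x'-x\rangle\ge r\|g_r(x')-g_r(x)\|^2$. In particular, $g_r$ is $1/r$-Lipschitz on $x+V$.

(b) $g_{r'}\big(x-(r-r')g_r(x)\big)=g_r(x)$, and $\|g_{2r}(x)\|\le\|g_r(x)\|$.

(c) Every $p\in[x,x']$ satisfies $r\|g_r(p)-g_r(x)\|^2\le\langle g_r(x')-g_r(x),x'-x\rangle$.
\end{lemma}

\section{PROPOSED METHOD}\label{sec:method}
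We control the gap for all $\eta$ at once through
\[
\cR(x)\triangleq\sup_{\eta>0}\eta\|H(x,\eta)\|.
\]
We first turn \eqref{sivi} into a monotone equation that can be sampled without bias. The map in part (a) is a version of Robinson's normal map \cite{rob}.

\begin{proposition}\label{prop:red}
Let $0<\epsilon\le LD$ and $\kappa=LD/\epsilon$. For $\gamma\in(0,1/L]$ put $v(z)=\bP_X[-z/\gamma]$, $x(z)=z+\gamma v(z)$ and $z^*=x^*-\gamma F(x^*)$. Then $\|z^*-x_0\|\le D$ and $\|x(z)-x^*\|\le\|z-z^*\|$. Moreover:

(a) In the co-coercive case, let $\gamma=1/L$ and $A(z)=F(x(z))-v(z)$. Then $A$ is co-coercive with modulus $1/(2L)$, hence $2L$-Lipschitz, $A(z^*)=0$, and $\cR(x(z))\le\|A(z)\|$.

(b) In general, let $\gamma=1/(L\kappa)$ and $A(z)=F(z)-v(z)$. Then $A$ is monotone and $2L\kappa$-Lipschitz, $\|A(z^*)\|\le\epsilon$, and $\cR(x(z))\le2\|A(z)\|+6\epsilon$ whenever $\|z-x_0\|\le5D$.
\end{proposition}
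\begin{proof}
By Lemma \ref{lem:std}(b), $v(z^*)=F(x^*)$, so $x(z^*)=x^*$. The bound on $\|z^*-x_0\|$ follows from Assumption \ref{as:map}. The same lemma gives
\begin{align}\label{eq:normal}
\langle x(z),y-v(z)\rangle\ge0\quad\forall y\in X.
\end{align}
Hence the nonexpansive map $u\mapsto u-\bP_X[u-\eta x(z)]$ vanishes at $u=v(z)$. Evaluating it at $F(x(z))$ yields $\cR(x(z))\le\|F(x(z))-v(z)\|$. Write $\Delta$ for differences between two values of $z$. By \eqref{eq:normal}, $\langle\Delta x,\Delta v\rangle\le0$. Since $\Delta z=\Delta x-\gamma\Delta v$, the map $x(\cdot)$ is nonexpansive and $-v(\cdot)$ is monotone.

In (a), with $\Delta F$ the difference of $F(x(\cdot))$,
\[
\langle\Delta A,\Delta z\rangle\ge\gamma\big(\|\Delta F\|^2-\langle\Delta F,\Delta v\rangle+\|\Delta v\|^2\big)\ge\tfrac\gamma2\|\Delta A\|^2 .
\]
In (b), $A$ is monotone and $(L+1/\gamma)$-Lipschitz, and $\|A(z^*)\|\le L\gamma\|F(x^*)\|\le\epsilon$. If $\|z-x_0\|\le5D$, then $\|F(z)\|\le6LD$. Therefore
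$\|F(x(z))-v(z)\|\le\|A(z)\|+L\gamma\|v(z)\|\le\|A(z)\|+(\|A(z)\|+6LD)/\kappa$.
\end{proof}

In both cases a sample of $F$ gives an unbiased sample of $A$ with variance at most $\nu^2$, and a batch of samples at one point costs one projection onto $X$. For $\alpha,\pi\in(0,\frac12]$, an \emph{$(\alpha,\pi)$-estimate of $g(s)$ at level $a>0$} is a random vector $\hat g\in V$ such that
\begin{align}\label{eq:acc}
\|\hat g-g(s)\|\le\alpha\max\{a,\|g(s)\|\}
\end{align}
with probability at least $1-\pi$, conditionally on the past. We call the estimate \emph{accurate} when \eqref{eq:acc} holds. Its \emph{weight} is $\alpha^{-2}\log(1/\pi)$.

\begin{lemma}\label{lem:est}
An estimate of weight $\mathsf w$ at scale $r$ and level $a$ can be computed with at most $C\mathsf w(1+L_Ar)$ batches, containing at most $C\mathsf w(1+L_Ar+\nu^2/a^2)$ samples in total.
\end{lemma}

As in recursive regularization \cite{az,cl}, we shrink the scale to $1/L_A$ while keeping the residual small. Ordinarily every halving of the scale adds an error to the residual. We instead hold the residual below a fixed level $a$. This can fail only where the residual is almost constant along a segment. We then give up the direction of that segment, at a cost of order $a^2$ in the squared residual. This happens at most $n$ times, so $a$ can be of order $\epsilon/\sqrt n$ regardless of the number of scales. The backtracking walk below is adapted from noisy binary search \cite{frpu}. Directions are also set aside, by a different criterion, in the multidimensional search of \cite{lpv}.

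Fix $a>0$ and $\beta=10^{-8}$. Estimates are at level $a$ unless stated otherwise. A state $s=(V,x,r)$ is \emph{safe} if $\|g_r(x)\|\le a$. It is \emph{flat} if it is safe and $\|g_{2r}(x)\|\ge(1-2\beta)a$. Its \emph{ball} is $\cB(s)\triangleq\{u\in x+V:\|u-x\|\le4ra\}$. We use four routines.

\smallskip\noindent{\bf Descent test at $s$, with confidence parameter $\pi$.} Compute a $(\beta/4,\pi)$-estimate $\hat g$ of $g_{2r}(x)$. The test passes if $\|\hat g\|\le(1-\beta)a$, and it then returns the \emph{child} $(V,x-\frac32r\hat g,r/2)$. The ball of the child is contained in $\cB(s)$.

\smallskip\noindent{\bf Walk$(s,B)$.} Start with a stack containing only $s$, at depth $0$. Do the following $B$ times. Apply the descent test with $\pi=1/8$ to the top state. If it passes, push the child; otherwise pop the top state, unless it has depth $0$. Let $s_t$ be the top state after $t$ steps. Return $s_t$ for a uniformly random $t\in\{0,\dots,B\}$.

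\smallskip\noindent{\bf Straighten$(s)$.} Let $J=\lceil\log(40\sqrt n)\rceil$ and $r_j=16^{-j}r$. Hats denote $(\beta/J,1/(30J))$-estimates. Put $p_0=x-r\hat g_{2r}(x)$ and $p_0'=x$. For $j=0,\dots,J-1$, let $y_i=p_j+\frac i8(p_j'-p_j)$ for $1\le i\le7$, draw $i$ uniformly from $\{1,\dots,6\}$, and set
\begin{align}\label{eq:str}
p_{j+1}=y_i-(r_j-r_{j+1})\hat g_{r_j}(y_i),\qquad p'_{j+1}=y_{i+1}-(r_j-r_{j+1})\hat g_{r_j}(y_{i+1}).
\end{align}
Return $(p_J,p_J',r_J)$.

\smallskip\noindent{\bf Reduction test of $(p,p',r')$ at $s$, with confidence parameter $\pi$.} The test fails unless $\|p'-p\|\ge20\sqrt n\,r'a$. Otherwise put
\[
e=\frac{p'-p}{\|p'-p\|},\qquad V'=V\cap e^\perp,\qquad x'=\frac{p+p'}2,\qquad s'=(V',x',r').
\]
Compute $(\beta/4,\pi)$-estimates of $g(V,p,r')$, $g(V,p',r')$ and $g(s')$. The test passes, and returns $s'$, if their norms are at most $2a$, $2a$ and $a/2$, respectively, and $\cB(s')\subseteq\cB(s)$.

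\smallskip
Algorithm \ref{alg} displays one run of the method. Its first loop passes quickly through the large scales, where estimates need many batches.

\begin{algorithm}[htbp]
\caption{Dimension-Reducing Inverse Proximal (DR-IP) method, one run}\label{alg}
{\bf Input}: $A$, $L_A$, $\nu$, $z_0$, $D$, and $\epsilon\in(0,L_AD]$;\\
Set $\kappa_A=L_AD/\epsilon$, $W=\log(2\kappa_A)+n\log^4(2n)$, $I=\lceil\log(nW)\rceil$, $\rho_j=2^{-j}D/\epsilon$,\\
\mbox{}\quad $a=\epsilon/(24\sqrt n)$, $B=\lceil\log(2\kappa_A)/n\rceil+6$, $R=4500n$, $\pi=1/(400R)$;\\
{\bf for $j=0,\dots,I$ do}\\
\mbox{}\quad compute a $(2^{-j/4}/100,\,2^{-j}/200)$-estimate $\hat g_j$ of $g(\R^n,z_j,\rho_j)$ at level $\epsilon$;\\
\mbox{}\quad $z_{j+1}=z_j-\rho_{j+1}\hat g_j$;\\
{\bf end for}\\
From here on use $\tilde A=A-\hat g_I$ in place of $A$, and set $s=(\R^n,z_I-\rho_I\hat g_I,\rho_I)$;\\
{\bf for rounds $1,\dots,R$ do}\\
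\mbox{}\quad $\tilde s=\mathrm{Walk}(s,B)$;\\
\mbox{}\quad {\bf if} the reduction test of $\mathrm{Straighten}(\tilde s)$ at $\tilde s$, with parameter $\pi$, passes {\bf then} $s\leftarrow s'$;\\
\mbox{}\quad {\bf else if} the descent test at $\tilde s$, with parameter $\pi$, passes {\bf then} $s\leftarrow$ the child;\\
{\bf end for}\\
{\bf Output}: the center $\hat z$ of $s$.
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:rate}
The analysis rests on three lemmas, proved in the appendix. The first shows that the tests preserve safety and bounds the cost of removing a direction.

\begin{lemma}\label{lem:tests}
Suppose that the estimates used by a test are accurate.

(a) If the descent test passes, the child is safe. The test passes at every safe state that is not flat.

(b) If the reduction test passes, then $s'$ is safe and
\begin{align}\label{eq:lift}
\|\bP_VA(u)\|^2\le\big(1+\tfrac2n\big)\|\bP_{V'}A(u)\|^2+72a^2\qquad\forall u\in\cB(s').
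\end{align}
\end{lemma}

The other two show that every round has a constant chance of making progress.

\begin{lemma}\label{lem:walk}
Let $s$ be safe and $B\ge6$. With probability at least $1/7$, the state $\mathrm{Walk}(s,B)$ is flat, or is safe and has depth greater than $B/4$.
\end{lemma}

\begin{lemma}\label{lem:str}
Let $s$ be flat. With probability at least $4/5$, the output of $\mathrm{Straighten}(s)$ is \emph{valid}, meaning that it passes the reduction test at $s$ whenever the estimates of that test are accurate.
\end{lemma}

\begin{proposition}\label{prop:run}
Suppose $\|A(z^*)\|\le\epsilon$ for some $z^*$ with $\|z^*-z_0\|\le D$. With probability at least $0.97$, the output of Algorithm \ref{alg} satisfies $\|A(\hat z)\|\le6\epsilon$ and $\|\hat z-z_0\|\le5D$. Every run uses at most $C(\kappa_A+nW)$ batches and $C(\kappa_A+nW+nW\nu^2/\epsilon^2)$ samples.
\end{proposition}
\begin{proof}
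Call a round \emph{good} if one of the following holds: $s$ is not safe; or $\tilde s$ is safe, not flat, and of depth greater than $B/4$; or $\tilde s$ is flat and $\mathrm{Straighten}(\tilde s)$ is valid. By Lemmas \ref{lem:walk} and \ref{lem:str}, each round is good with conditional probability at least $1/9$. If the loop ran indefinitely, the expected waiting time for $5n$ good rounds would be at most $45n$. By Markov's inequality, the $R$ rounds include $5n$ good ones with probability at least $0.99$.

Outside Walk and Straighten, the second loop makes at most $4R$ estimates. These and the estimates of the first loop are all accurate with probability at least $0.98$. Assume from now on that both events occur.

Let $g_j=g(\R^n,z_j,\rho_j)$. The residual at scale $\rho_0$ and center $z^*+\rho_0A(z^*)$ is $A(z^*)$, so $\|g_0\|\le3\epsilon$ by Lemma \ref{lem:res}(a). Parts (a) and (b) give $\|g_{j+1}-g_j\|\le\|\hat g_j-g_j\|$. Since $\sum_j2^{-j/4}<7$, induction yields $\|g_j\|\le4\epsilon$ and $\|\hat g_j-g_j\|\le0.04\cdot2^{-j/4}\epsilon$. By \eqref{eq:g}, the first state of the second loop has residual $g_I-\hat g_I$ for $\tilde A$. As $2^I\ge n^2$, this state is safe.

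By Lemma \ref{lem:tests}, $s$ remains safe. Its scale never increases, and its successive balls are nested. A good round either lowers $\dim V$ or divides the scale by at least $2^{B/4}$. At most $n$ rounds do the former, so the final state $(V,\hat z,r)$ has $r\le2^{-nB}\rho_0\le1/L_A$. By \eqref{eq:g}, $\|\bP_V\tilde A(\hat z)\|\le(1+L_Ar)a\le2a$. The point $\hat z$ lies in all the balls, so \eqref{eq:lift} applies to it at every reduction. Hence
\[
\|\tilde A(\hat z)\|^2\le\big(1+\tfrac2n\big)^n(4+72n)a^2\le576na^2=\epsilon^2 .
\]
Thus $\|A(\hat z)\|\le\epsilon+\|\hat g_I\|\le6\epsilon$. Also $\rho_1+\dots+\rho_I+\rho_I=\rho_0$, so $\|\hat z-z_0\|\le4.04\rho_0\epsilon+4\rho_Ia\le5D$.

The cost is bounded on every run by Lemma \ref{lem:est}. Step $j$ of the first loop has weight $\mathcal O((j+1)2^{j/2})$, and $L_A\rho_j=2^{-j}\kappa_A$. So this loop uses $\mathcal O(\kappa_A+2^I)$ batches and $\mathcal O(\kappa_A+2^I+2^I\nu^2/\epsilon^2)$ samples, where $2^I\le2nW$. The second loop has total weight $\mathcal O(R(B+J^3\log J+\log R))=\mathcal O(W)$. All its scales satisfy $L_Ar\le2L_A\rho_I\le2\kappa_A/W$, and $\nu^2/a^2=576n\nu^2/\epsilon^2$. Adding these costs proves the claim.
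\end{proof}

We can now state the first main result.

\begin{theorem}[Convergence rate]\label{th:upper}
Let Assumptions \ref{as:map} and \ref{as:noise} hold, $0<\epsilon\le LD$ and $\kappa=LD/\epsilon$. Put $\theta=1$ in the co-coercive case and $\theta=2$ otherwise. Repeated runs of Algorithm \ref{alg} produce a point $\hat x$ with $\|\hat x-x^*\|\le6D$ and
\[
\E\Big[\sup_{\eta>0}\eta^2\|H(\hat x,\eta)\|^2\Big]\le\epsilon^2,
\]
using at most $C(\kappa^\theta+n^3)$ projections onto $X$ and at most
\begin{align}\label{eq:upper}
C\Big(\kappa^\theta+n^3+\frac{\nu^2}{\epsilon^2}\big(n\log(2\kappa)+n^2\log^4(2n)\big)\Big)
\end{align}
samples.
\end{theorem}
\begin{proof}
Let $\epsilon_i=2^i\epsilon/41$ and $z_0=x_0$, and take $A$ from Proposition \ref{prop:red} with accuracy $\epsilon_0$. Then $\bar\kappa\triangleq L_AD/\epsilon_0\le C\kappa^\theta$. Let $i^*$ be the least index with $\epsilon_{i^*}\ge L_AD$.

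For $i=0,\dots,i^*-1$, run Algorithm \ref{alg} with accuracy $\epsilon_i$, and let $\bar A_i$ be the mean of $1+\lceil100\nu^2/\epsilon_i^2\rceil$ new samples of $A$ at its output $\hat z_i$. Stop and accept $\hat z=\hat z_i$ if $\|\bar A_i\|\le7\epsilon_i$ and $\|\hat z_i-z_0\|\le5D$. If no output is accepted, let $\hat z=z_0$, for which $\|A(z_0)\|\le2\epsilon_{i^*}$. Return $\hat x=x(\hat z)$.

By Proposition \ref{prop:run} and Chebyshev's inequality, each run is accepted with conditional probability at least $0.96$. So stage $i\le i^*$ is reached with probability at most $8^{-i}$. Given that run $i$ is performed,
\[
\E\big[\|A(\hat z_i)\|^2\mathbf 1_{\rm accept}\big]\le2(7\epsilon_i)^2+2\E\|\bar A_i-A(\hat z_i)\|^2\le100\epsilon_i^2 .
\]
Therefore $\E\|A(\hat z)\|^2\le100\sum_i8^{-i}\epsilon_i^2\le200\epsilon_0^2$. Proposition \ref{prop:red} gives $\|\hat x-x^*\|\le6D$ and $\E\,\cR(\hat x)^2\le(8\cdot200+72)\epsilon_0^2\le\epsilon^2$.

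It remains to sum the costs in Proposition \ref{prop:run}. The terms $\kappa_A$ and $nW\nu^2/\epsilon_i^2$ decrease geometrically with $i$. There are at most $\log(2\bar\kappa)$ runs, so the terms $nW$ add up to at most $n\log^2(2\bar\kappa)+n^2\log^4(2n)\log(2\bar\kappa)$. By Young's inequality this is at most $C(\bar\kappa+n^3)$.
\end{proof}

\begin{remark}
In the co-coercive case with $n,L,D,\nu$ fixed, the analysis of \cite{apj} needs $\mathcal O(\epsilon^{-2})$ projections and $\mathcal O(\epsilon^{-6-4\delta})$ samples to reach $\E\|H\|^2\le\epsilon^2$. Theorem \ref{th:upper} needs $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$. Its factor $n\log(2\kappa)+n^2\log^4(2n)$ is $o(\log^2\kappa)$ even for growing $n$, as long as $n\log^2(2n)=o(\log\kappa)$. The outputs $\hat x_k$ for $\epsilon=2^{-k}LD$ are bounded and satisfy $\sum_k\cR(\hat x_k)^2<\infty$ almost surely. By continuity of $H$, their distance to the solution set tends to zero almost surely.
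\end{remark}

\subsection{Lower Bound}\label{sec:lower}
We now show that the factor $n\log\kappa$ cannot be improved. Foster et al.\ \cite{foster} embed one noisy binary search in a convex function. We embed $n-1$ searches, each with a signal of size $1/\sqrt{n-1}$ and its own range of scales. The last coordinate measures the distance to a randomly corrugated valley, and this distance decides which search receives a constant share of the noise. To observe a search with little noise at a new location, a method must first find the valley there, which is itself expensive. The device of an oracle that answers only with small probability is taken from \cite{arj}.

\begin{lemma}\label{lem:hard}
Let $n=m+1\ge2$ and $\sigma^2\ge6$. Let $\ell$ be a positive multiple of $20$ with $\ell\ge360n\log\ell$, and put $K=2^\ell$. Consider any randomized method that uses at most $m^2\ell\sigma^2/500$ samples and returns $\hat z\in\R^n$. There is a convex $f:\R^n\to\R$ with $K^{6m+4}$-Lipschitz gradient and a minimizer in the unit ball, and an unbiased oracle for $\nabla f$ with variance at most $\sigma^2$, such that $\mathbb P(\|\nabla f(\hat z)\|>\frac14)\ge0.7$.
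\end{lemma}

\begin{theorem}[Lower bound]\label{th:lower}
Let $n\ge2$, $\nu\ge13\epsilon$ and $\log\kappa\ge Cn^2\log n$, where $\kappa=LD/\epsilon$. For every randomized method that uses at most
\[
c\,\frac{\nu^2}{\epsilon^2}\,n\log\kappa
\]
samples, there is a co-coercive instance satisfying Assumptions \ref{as:map} and \ref{as:noise} on which its output obeys $\E[\eta^2\|H(\hat x,\eta)\|^2]>\epsilon^2$ for every $\eta>0$.
\end{theorem}
\begin{proof}
Let $\ell$ be the largest multiple of $20$ not exceeding $\log\kappa/(6n)$, and let $\sigma=\nu/(5\epsilon)$. If $C$ is large enough, then $\ell\ge\log\kappa/(12n)$ and the hypotheses of Lemma \ref{lem:hard} hold. Take $X=\{0\}$, so that $\eta H(x,\eta)=F(x)$, and
\[
F(x)=5\epsilon\nabla f\big((x-x_0)/D\big),
\]
with the oracle scaled in the same way. Its variance is at most $\nu^2$, and $F$ has a zero within distance $D$ of $x_0$. Since $5K^{6m+4}\le K^{6n}\le\kappa$, the map $F$ is $L$-Lipschitz, and it is co-coercive by Lemma \ref{lem:std}(c). Finally, $m^2\ell\sigma^2/500\ge c\,n\nu^2\epsilon^{-2}\log\kappa$, so Lemma \ref{lem:hard} gives $\E\|F(\hat x)\|^2\ge0.7\cdot\frac{25}{16}\epsilon^2>\epsilon^2$.
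\end{proof}

\begin{corollary}[Minimax rate]
Fix $n\ge2$ and $L,D,\nu,\eta>0$. Let $\mathcal M_N$ be the infimum, over methods using at most $N$ samples, of the worst-case value of $\E[\eta^2\|H(\hat x,\eta)\|^2]$ under Assumptions \ref{as:map} and \ref{as:noise}. For all sufficiently large $N$,
\[
c\,\frac{n\nu^2\log N}{N}\le\mathcal M_N\le C\,\frac{n\nu^2\log N}{N}.
\]
The same bounds hold when only co-coercive maps are allowed.
\end{corollary}
\begin{proof}
Let $\epsilon^2=t\,n\nu^2\log N/N$ with $t$ constant. Then $\log\kappa=(\frac12+o(1))\log N$, $\kappa^2=o(N)$ and $\nu^2/\epsilon^2=o(N)$. If $t$ is a large absolute constant, \eqref{eq:upper} is eventually at most $N$. If $t$ is a small absolute constant, Theorem \ref{th:lower} eventually applies to $N$ samples.
\end{proof}

\begin{remark}
The stochastic terms of Theorems \ref{th:upper} and \ref{th:lower} match when $\log\kappa\ge Cn^2\log n$. We do not determine the complexity for larger $n$, and for $n\ge\log\kappa$ the dimension-free bound of \cite{yang} is preferable. The lower bound uses noise whose law depends on the query point, so it does not cover additive noise. The method needs $L$, $D$ and $\nu$ as inputs. Its constants are large, and we make no claim about its practical performance.
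\end{remark}

\appendix
\section{APPENDICES}
This section contains the proofs of Lemmas \ref{lem:res}--\ref{lem:hard}.

\medskip\noindent{\bf Proof of Lemma \ref{lem:res}.}
Part (a) is the monotonicity of $A$ between $x-rg_r(x)$ and $x'-rg_r(x')$, whose difference lies in $V$. The identity in (b) follows by substitution into \eqref{eq:g}. With $g'=g_{2r}(x)$ it gives $g_r(x-rg')=g'$. By (a), $\langle g_r(x)-g',g'\rangle\ge0$, and so $\|g'\|\le\|g_r(x)\|$. For (c), write $p=x+t(x'-x)$. By (a) and the monotonicity of $g_r$ along the segment,
\[
r\|g_r(p)-g_r(x)\|^2\le t\langle g_r(p)-g_r(x),x'-x\rangle\le\langle g_r(x')-g_r(x),x'-x\rangle.\tag*{$\square$}
\]

\noindent{\bf Proof of Lemma \ref{lem:est}.}
We combine the extragradient method \cite{korp} with the confidence boosting of \cite{ny}. Let $\Lambda=1+L_Ar$. The map $M(w)=w-\bP_VA(x-rw)$ on $V$ is $1$-strongly monotone and $\Lambda$-Lipschitz, and its zero is $g=g(s)$. A batch of $1+\lceil\nu^2/(\Lambda a^2)\rceil$ samples evaluates it with a centered error of variance at most $\Lambda a^2$. Denote such errors by $\zeta_t,\zeta_t'$. Starting from $w_0=0$, iterate
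\[
\bar w_t=w_t-\tau_t(M(w_t)+\zeta_t),\qquad w_{t+1}=w_t-\tau_t(M(\bar w_t)+\zeta'_t),
\]
where $\tau_t=2/(t+t_0)$ and $t_0=\lceil6\Lambda\rceil$. Expanding the squares,
\[
\|w_{t+1}-g\|^2=\|w_t-g\|^2-2\tau_t\langle M(\bar w_t)+\zeta_t',\bar w_t-g\rangle+\|w_{t+1}-\bar w_t\|^2-\|w_t-\bar w_t\|^2 .
\]
We also have
\begin{align*}
2\langle M(\bar w_t),\bar w_t-g\rangle&\ge2\|\bar w_t-g\|^2\ge\|w_t-g\|^2-2\|w_t-\bar w_t\|^2,\\
\|w_{t+1}-\bar w_t\|^2&\le3\tau_t^2\big(\Lambda^2\|w_t-\bar w_t\|^2+\|\zeta_t\|^2+\|\zeta_t'\|^2\big).
\end{align*}
Since $2\tau_t+3\tau_t^2\Lambda^2\le1$, the numbers $E_t=\E\|w_t-g\|^2$ satisfy $E_{t+1}\le(1-\tau_t)E_t+6\tau_t^2\Lambda a^2$. Multiplying by $(t+t_0)(t+t_0-1)$ and summing gives $E_t\le t_0^2\|g\|^2/t^2+24\Lambda a^2/t$.

Put $d=\frac\alpha3\max\{a,\|g\|\}$. After $\lceil C\Lambda/\alpha^2\rceil$ steps, $\|w_t-g\|\le d$ with probability at least $3/4$. Perform $\lceil8\log(1/\pi)\rceil$ independent runs. Return the output that is the center of the smallest ball containing more than half of the outputs. By Hoeffding's inequality, more than half are within $d$ of $g$ with probability at least $1-\pi$. In that case the selected ball has radius at most $2d$ and contains one of those outputs, so its center is within $3d$ of $g$. \hfill$\square$

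\medskip\noindent{\bf Proof of Lemma \ref{lem:tests}.}
(a) Let $g'=g_{2r}(x)$. If $\|g'\|>a$, then $\|\hat g\|\ge(1-\beta/4)\|g'\|$ and the test fails. So if it passes, then $\|g'\|\le a$ and $\|\hat g-g'\|\le\beta a/4$. By Lemma \ref{lem:res}(b), $g_{r/2}(x-\frac32rg')=g'$. By Lemma \ref{lem:res}(a), the residual of the child has norm at most
\[
\|g'\|+3\|\hat g-g'\|\le\|\hat g\|+\beta a\le a.
\]
At a safe state that is not flat, $\|g'\|<(1-2\beta)a$, so the test passes.

(b) Accuracy implies that $\|g(s')\|\le a$ and that the residuals at $p$ and $p'$ have norm at most $3a$. Let $g=g(V,p',r')$, $y=p'-r'g$ and $u\in\cB(s')$. Then $y-u=te+\zeta$ with $\zeta\in V'$, where
\[
t\ge(10\sqrt n-3)r'a\ge7\sqrt n\,r'a,\qquad\|\zeta\|\le7r'a .
\]
Since $\bP_VA(y)=g$, monotonicity gives $\langle A(u)-g,te+\zeta\rangle\le0$. Dividing by $t$,
\[
\langle A(u),e\rangle\le\|g\|+\big(\|g\|+\|\bP_{V'}A(u)\|\big)/\sqrt n\le6a+\|\bP_{V'}A(u)\|/\sqrt n .
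\]
Using $p$ instead of $p'$ gives the same bound for $-\langle A(u),e\rangle$. Squaring and adding $\|\bP_{V'}A(u)\|^2$ proves \eqref{eq:lift}. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:walk}.}
Let $\Phi$ be the number of safe states minus the number of unsafe states at positive depth in the stack. A step changes $\Phi$ by at most one. Suppose that its estimate is accurate and the top state is not flat. By Lemma \ref{lem:tests}(a), the step either pushes a safe state or pops an unsafe one, so $\Phi$ increases by one. If $Y$ steps have an inaccurate estimate and $Z$ steps start from a flat state, the final value of $\Phi$ is therefore at least $B-2Y-2Z$.

Let $U$ count the $t\in\{0,\dots,B\}$ for which $s_t$ has the property stated in the lemma. Then $U\ge Z$. The final stack contains at least $\Phi-B/4$ safe states of depth greater than $B/4$, and each was the top state just after it was pushed. Thus $U\ge\frac34B-2Y-2Z$, and so $3U\ge\frac34B-2Y$. Since $\E Y\le B/8$, we get $\E U\ge B/6\ge(B+1)/7$. \hfill$\square$

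\medskip\noindent{\bf Proof of Lemma \ref{lem:str}.}
Write $g'=g_{2r}(x)$, so that $(1-2\beta)a\le\|g'\|\le a$, and abbreviate $g_{r_j}$ to $g^j$. We compare the computed endpoints with ideal ones. Put $q_0=x-rg'$ and $q_0'=x$. Define $q_{j+1},q'_{j+1}$ by \eqref{eq:str}, with the same $y_i,y_{i+1}$ but with exact residuals in place of estimates. By Lemma \ref{lem:res}(b),
\begin{align}\label{eq:carry}
g^0(q_0)=g',\qquad g^{j+1}(q_{j+1})=g^j(y_i),\qquad g^{j+1}(q'_{j+1})=g^j(y_{i+1}).
\end{align}
Define
\[
\omega=\frac{30\beta a}J,\qquad\vartheta_j=\frac{\langle g^j(q_j')-g^j(q_j),q_j'-q_j\rangle}{r_j}\ge0,\qquad\delta_j=\sqrt{\vartheta_j}+\omega .
\]
Flatness gives $\vartheta_0=\langle g_r(x)-g',g'\rangle\le2\beta a^2$.

\emph{Step 1: tracking the ideal segment.} Let $\mathcal E_j$ be the event that all estimates made up to the computation of $p_j,p_j'$ are accurate and $\sum_{k<j}\delta_k\le a/100$. These events decrease with $j$. We claim that on $\mathcal E_j$,
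\begin{align}
&\|p_j-q_j\|\le\omega r_j,\qquad\|p_j'-q_j'\|\le\omega r_j,\label{eq:close}\\
&\|g^j(p)-g^j(q_j)\|\le\delta_j,\qquad\|g^j(p)-g'\|\le\textstyle\sum_{k\le j}\delta_k\qquad\forall p\in[p_j,p_j'].\label{eq:drift}
\end{align}
For $j=0$, \eqref{eq:close} follows from accuracy. Given \eqref{eq:close}, each point of $[p_j,p_j']$ is within $\omega r_j$ of $[q_j,q_j']$, so Lemma \ref{lem:res}(a) and (c) give the first bound in \eqref{eq:drift}. The second follows from \eqref{eq:carry} and induction. On $\mathcal E_{j+1}$, the residuals estimated in step $j$ thus have norm at most $1.01a$. Their errors are at most $2\beta a/J$, and $r_j-r_{j+1}=15r_{j+1}$. This proves \eqref{eq:close} for $j+1$.

\emph{Step 2: $\vartheta_j$ contracts in expectation.} Work on $\mathcal E_j$. Extend the points $y_1,\dots,y_7$ of step $j$ by $y_0=q_j$ and $y_8=q_j'$. For $0\le i\le7$, write
\[
y_{i+1}-y_i=\tfrac18(q_j'-q_j)+\zeta_i,\qquad d_i=g^j(y_{i+1})-g^j(y_i),\qquad\Theta_i=\langle d_i,y_{i+1}-y_i\rangle .
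\]
Then $\|\zeta_i\|\le2\omega r_j$ by \eqref{eq:close}, and $\Theta_i\ge r_j\|d_i\|^2$ by Lemma \ref{lem:res}(a). Hence $\langle d_i,\zeta_i\rangle\le\frac12\Theta_i+2\omega^2r_j$. The $d_i$ telescope, so
\[
\sum_{i=0}^7\Theta_i=\frac{r_j\vartheta_j}8+\sum_{i=0}^7\langle d_i,\zeta_i\rangle,\qquad\mbox{and therefore}\qquad\sum_{i=0}^7\Theta_i\le r_j\Big(\frac{\vartheta_j}4+32\omega^2\Big).
\]
For the chosen index $i$, \eqref{eq:carry} gives $r_{j+1}\vartheta_{j+1}=\Theta_i-(r_j-r_{j+1})\|d_i\|^2\le\Theta_i$. The event $\mathcal E_j$ is determined before $i$ is drawn. Averaging over the six choices, and using $r_j=16r_{j+1}$,
\[
\E[\vartheta_{j+1}\mathbf 1_{\mathcal E_{j+1}}]\le\tfrac23\E[\vartheta_j\mathbf 1_{\mathcal E_j}]+86\omega^2 .
\]
Thus $\E[\vartheta_j\mathbf 1_{\mathcal E_j}]\le2\beta a^2(2/3)^j+258\omega^2$. By Jensen's inequality,
\[
\E\sum_{j=0}^J\delta_j\mathbf 1_{\mathcal E_j}\le8\sqrt\beta\,a+18(J+1)\omega\le\frac a{1000}.
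\]
This sum is at most $a/100$ with probability at least $0.9$, and all $2J+1$ estimates are accurate with probability at least $0.9$. If both events occur, then by induction every $\mathcal E_j$ holds and $\sum_{j\le J}\delta_j\le a/100$. We show that the output is then valid.

\emph{Step 3: the output is valid.} Let $b_j=8^j(q_j'-q_j)/r$, so that $b_0=g'$. For the chosen $i$ we have $\|d_i\|\le2\delta_j$ by \eqref{eq:drift}. Hence
\[
\|b_{j+1}-b_j\|=\frac{8^{j+1}}r\,\|\zeta_i-(r_j-r_{j+1})d_i\|\le8(2\omega+2\delta_j)\le32\delta_j .
\]
The vector $b=8^J(p_J'-p_J)/r$ is within $2\omega\le32\delta_J$ of $b_J$. So $\|b-g'\|\le0.32a$ and $\|b\|\ge a/2$. It follows that
\[
\|p_J'-p_J\|=2^Jr_J\|b\|\ge20\sqrt n\,r_Ja .
\]
By \eqref{eq:drift}, every $p\in[p_J,p_J']$ satisfies $\|g^J(p)\|\le1.01a$ and $\|g^J(p)-b\|\le0.33a$.

Let $e,V',x',s'$ be as in the reduction test. The continuous function $t-r_J\langle g^J(x'+te),e\rangle$ has opposite signs at the two ends of the segment, so it vanishes at some point $p=x'+te$ of the segment. There $p-r_Jg^J(p)=x'-r_J\bP_{V'}g^J(p)$, and \eqref{eq:g} shows that $g(s')=\bP_{V'}g^J(p)$. Since $\bP_{V'}b=0$, we get $\|g(s')\|\le0.33a$. Accurate estimates therefore satisfy the three norm conditions of the test.

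Finally, all estimates in Straighten have norm at most $\frac32a$. So $\|x'-x\|\le\frac32a\big(r+\sum_j(r_j-r_{j+1})\big)\le3ra$. As $4r_J\le r$, this gives $\cB(s')\subseteq\cB(s)$. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:hard}.}
The notation of this proof is independent of the preceding ones. The hypotheses imply $n\le\ell$ and $\ell>9000$, which we use to compare $K=2^\ell$ with powers of $\ell$.

\emph{Step 1: the functions.} Write $z=(x,y)\in\R^m\times\R$ and set
\[
\lambda=m^{-1/2},\qquad h_j=K^{-6j},\qquad u_j=h_j/K^2,\qquad\tau_j=K^3h_j,\qquad w=\tau_{m+1}.
\]
Note that $\tau_{j+1}=u_j/K$. The \emph{cells} of coordinate $j\le m$ are $I_{j,k}=[(k-\frac12)h_j,(k+\frac12)h_j)$ for $1\le k\le K$. Draw independently $k_j$ uniform on $\{1,\dots,K\}$ and $\zeta_{j,k}$ uniform on $[0,1]$, and put $a_j=k_jh_j$. Let
\[
\psi(t)=\max\{1-t^2,0\}^3,\qquad\varphi_j(t)=u_j\sum_{k=1}^K\zeta_{j,k}\,\psi(t/h_j-k).
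\]
The function $\psi$ is $C^2$, $|\psi'|,|\psi''|\le6$, and $\psi\ge\frac13$ on $[-\frac12,\frac12]$. At most two terms of $\varphi_j$ are nonzero at any point. Hence $|\varphi_j|\le2u_j$, $|\varphi_j'|\le12/K^2$, $|\varphi_j''|\le12/(K^2h_j)$ and $\int|\varphi_j''|\le24/K$. Let $q_j$ satisfy $q_j''=2|\varphi_j''|$ and $q_j'(a_j)=0$, so that $|q_j'|\le48/K$. Define
\begin{align*}
\Psi(x,\rho)&=\sqrt{\rho^2+w^2}+\lambda\sum_{j=1}^m\sqrt{(x_j-a_j)^2+\rho^2/K^2+w^2},\\
\rho(z)&=y-\sum_{j=1}^m\varphi_j(x_j),\qquad f(z)=\Psi(x,\rho(z))+\sum_{j=1}^mq_j(x_j).
\end{align*}
The function $\Psi$ is convex, $\|\nabla^2\Psi\|\le2\sqrt m/w$, and $|\partial_\rho\Psi|\le1+\sqrt m/K\le2$. The Jacobian $\mathsf J$ of $z\mapsto(x,\rho(z))$ has norm at most $2$, and
\[
\nabla^2f=\mathsf J^T\nabla^2\Psi\,\mathsf J+\mathrm{diag}\big((q_j''-\partial_\rho\Psi\,\varphi_j'')_{j\le m},\,0\big).
\]
The $j$th entry of the diagonal term lies in $[0,4|\varphi_j''|]\subseteq[0,1/w]$. So $f$ is convex and $\|\nabla^2f\|\le(8\sqrt m+1)/w\le K^{6m+4}$. Its gradient vanishes at $(a,\sum_j\varphi_j(a_j))$, which lies in the unit ball.

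Put $S(t)=t/\sqrt{t^2+\rho^2/K^2+w^2}$ and $s_j=S(x_j-a_j)$, where $\rho=\rho(z)$. Differentiation gives
\begin{align}\label{eq:grad}
|\partial_jf-\lambda s_j|\le\frac{72}K\quad(j\le m),\qquad\Big|\partial_yf-\frac\rho{\sqrt{\rho^2+w^2}}\Big|\le\frac{\sqrt m}K .
\end{align}
At a point $z$, call coordinate $j$ \emph{hidden} if $|\rho|>\tau_j$, \emph{active} if $\tau_{j+1}<|\rho|\le\tau_j$, and \emph{exposed} if $|\rho|\le\tau_{j+1}$. At most one coordinate is active. If $j$ is hidden, then $|S'|\le K/|\rho|$ and $|a_j|\le Kh_j$ give
\begin{align}\label{eq:hid}
|s_j-S(x_j)|\le1/K .
\end{align}
If $j$ is exposed and $x_j\notin I_{j,k_j}$, then $|\rho|,w\le h_j/K^3$ and $|x_j-a_j|\ge h_j/2$, so
\begin{align}\label{eq:exp}
|s_j-\mathrm{sign}(x_j-a_j)|\le1/K .
\end{align}
Suppose that $\|\nabla f(z)\|\le\frac14$. By \eqref{eq:grad}, $|\rho|\le w$, so all coordinates are exposed. Each $j$ with $x_j\notin I_{j,k_j}$ then has $|\partial_jf|^2\ge(\lambda-73/K)^2\ge1/(2m)$. Consequently,
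\begin{align}\label{eq:succ}
\|\nabla f(z)\|\le\tfrac14\quad\Longrightarrow\quad x_j\in I_{j,k_j}\mbox{ for at least $m/2$ indices }j .
\end{align}

\emph{Step 2: the oracle.} Define $v(z)\in\R^n$ by $v_n=\rho/\sqrt{\rho^2+w^2}$ and, for $j\le m$,
\[
v_j=\begin{cases}\lambda S(x_j)&\mbox{if $j$ is hidden},\\0&\mbox{if $j$ is active},\\\lambda s_j&\mbox{if $j$ is exposed and }x_j\in I_{j,k_j},\\\lambda\,\mathrm{sign}(x_j-a_j)&\mbox{if $j$ is exposed and }x_j\notin I_{j,k_j}.\end{cases}
\]
Obtain $U_1$ by rounding each entry of $v$ toward zero to a multiple of $\ell^{-2}$. Let $\chi$ be uniform on $[-1,1]$. Put $U_2=\lambda\,\mathrm{sign}(s_j-\chi)\,e_j$ if $j$ is active, where $e_j$ is the $j$th basis vector and $\mathrm{sign}(0)=1$, and put $U_2=0$ if no coordinate is active. In the first case $\E_\chi U_2=\lambda s_je_j$. Let $U_3=\nabla f-U_1-\E_\chi U_2$. By \eqref{eq:grad}--\eqref{eq:exp}, each entry of $U_3$ is at most $2\ell^{-2}$ in absolute value. Thus
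\[
\|U_1\|^2\le2,\qquad\|U_2\|^2\le1/m,\qquad\|U_3\|^2\le4n/\ell^4 .
\]
Let $\xi=(b_1,b_2,b_3,\chi)$ have independent entries, where the $b_i$ are Bernoulli variables with means $\pi_1=6/\sigma^2$, $\pi_2=3/(m\sigma^2)$ and $\pi_3=12n/(\ell^4\sigma^2)$. The oracle returns $\sum_{i=1}^3b_iU_i/\pi_i$. It is unbiased, and each of the three independent terms has variance at most $\sigma^2/3$.

The \emph{seed} consists of the randomness of the method and all copies of $\xi$. It is independent of $(a,\zeta)$. Let $N_i$ be the number of queries with $b_i=1$. By Markov's inequality, outside a set of seeds of probability $(6+30+12)/500<0.1$,
\[
N_1\le m^2\ell,\qquad N_2\le m\ell/10,\qquad N_3=0 .
\]
Fix such a seed. The queries and the output are now determined by the responses. Say that a query $z$ \emph{opens} $I_{j,k}$ if it has $b_1=1$, $x_j\in I_{j,k}$, and $j$ is exposed at $z$.

\emph{Step 3: few cells are opened.} Fix $a$ and let $\zeta$ vary. At a given query, $U_1$ depends on $\zeta$ only through the scalar $\rho$. For each entry of $v$, the $\rho$-axis splits into at most six intervals on which that entry is monotone. Hence $U_1$ takes at most $6n(2\ell^2+1)\le\ell^4$ values. The vector $U_2$ takes at most $2m+1\le\ell^4$ values. So there are at most $\ell^{4(N_1+N_2)}\le\ell^{8m^2\ell}$ possible sequences of responses, and hence of queries.

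Let $M=m\ell/20$. If at least $2M$ distinct cells $I_{j,k}$ are opened, then $M$ of them have indices $k$ of the same parity. Fix one possible query sequence. Fix also $M$ pairs, each consisting of a query $z$ with $b_1=1$ and a coordinate $j$, such that the entries $x_j$ lie in distinct cells of equal parity. There are at most $(mN_1)^M\le\ell^{4M}$ choices of pairs. Since $\sum_{i>j}2u_i\le u_j/K$, exposure of $j$ at $z$ implies
\begin{align}\label{eq:lock}
\Big|y-\sum_{i\le j}\varphi_i(x_i)\Big|\le2u_j/K .
\end{align}
Condition on all $\zeta_{j,k}$ except those of the $M$ selected cells, and reveal these in order of increasing $j$. By the parity condition, inequality \eqref{eq:lock} for a pair involves no selected variable of coordinate $j$ other than that of its own cell. That variable has a coefficient of absolute value at least $u_j/3$, and no variable of a later coordinate appears. So each inequality has conditional probability at most $12/K$. By a union bound, the probability of opening at least $m\ell/10$ cells is at most
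\[
\ell^{8m^2\ell}\big(12\ell^4/K\big)^M\le2^{8m^2\ell\log\ell-m\ell^2/40}\le2^{-\ell}<0.1,
\]
where we used $12\ell^4\le2^{\ell/2}$ and $\ell\ge360m\log\ell$.

\emph{Step 4: counting outputs.} Now fix $\zeta$ and let $a$ vary. Then $\rho(z)$, and with it the status of each coordinate, is a known function of $z$. The run can be reproduced by asking two kinds of questions about $a$:
\begin{itemize}
\item When $I_{j,k}$ is opened for the first time, ask whether $k_j<k$, $k_j=k$ or $k_j>k$.
\item At a query with $b_2=1$ and an active coordinate $j$, ask for $\mathrm{sign}(s_j-\chi)$.
\end{itemize}
Indeed, the second kind determines $U_2$. The first kind determines $U_1$, because hidden and active entries do not depend on $a$, and $\mathrm{sign}(x_j-a_j)$ is known when $x_j$ lies in no cell.

A run that opens fewer than $m\ell/10$ cells asks at most $m\ell/5$ questions, each with at most three answers. Its output therefore belongs to a list of at most $3^{m\ell/5}$ points, and this list does not depend on $a$. A fixed point satisfies the conclusion of \eqref{eq:succ} with probability at most $2^mK^{-m/2}$. So some point of the list does so with probability at most $3^{m\ell/5}2^{m-m\ell/2}<0.1$.

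Adding the bounds of Steps 2--4 gives $\mathbb P(\|\nabla f(\hat z)\|\le\frac14)\le0.3$ for the random instance. The same bound then holds for some fixed $(a,\zeta)$. \hfill$\square$

\end{document}
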